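# How many integer variables can sparsity save in the min $k$-partition problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compact formulations of the minimum $k$-partition problem use the sparsity of the graph to reduce the number of integer variables. We determine how far this reduction can go, graph by graph. Let $\mathrm{del}_h(G)$ be the least number of vertices whose deletion leaves treewidth below $h$. About $\mathrm{del}_h(G)\log_2k$ binary variables suffice in a linear formulation of size $O(k^hn^2)$. We prove converses for all mixed-integer semidefinite formulations of size at most $2^{h^c}$, even with unbounded integer variables. On every chordal graph, and for $k\le\sqrt h$, the count is optimal up to a factor $1-\varepsilon$. On every graph, and for $k\ge3$, at least $\mathrm{del}_h(G)/h^\varepsilon$ integer variables are needed. Here $c>0$ depends only on $\varepsilon$. No complexity assumption is used.

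## 1 Introduction

Let $G=(V,E)$ be a graph with real edge weights. The minimum $k$-partition (M$k$P) problem asks for a partition of $V$ into at most $k$ classes that minimizes the weight of the edges inside classes. It is equivalent to max-$k$-cut. It becomes max-cut for $k=2$ and clique partitioning for $k=|V|$.

Chopra and Rao [10] gave two integer linear formulations, and Eisenblätter [12] gave an integer semidefinite one. Wang and Hijazi [25] showed that the edge variables can be restricted to a chordal extension of $G$, and proposed to choose the extension so as to minimize the number of integer variables. We study the question behind this proposal: for a given graph, how few integer variables can *any* compact formulation have?

**Contributions:** The answer is governed by the number of vertices that must be deleted before a chordal extension with small cliques exists. Standard techniques give a formulation whose integer variables only encode the classes of these vertices (Theorem 1). Our main results say that little else is possible.

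1. For every graph and every $k\ge3$, a small formulation with few integer variables implies a small deletion set (Theorem 3). At quasi-polynomial size, this characterizes the number of integer variables up to polylogarithmic factors (Corollary 2).
2. For every chordal graph, the leading constant is optimal as well (Corollary 1).
3. Both results follow from a direct-sum theorem for disjoint cliques (Theorem 2). It also shows that polynomial-size formulations on $K_n$ need $\Theta(n\log k)$ integer variables for all $2\le k\le n$.

**Outline:** Section 2 defines the model and reviews earlier work. Section 3 contains the results and their proofs. Section 4 applies them to standard instances, and Section 5 concludes.

**Notation:** We write $n=|V|$ and $[k]=\{1,\dots,k\}$. Logarithms and entropies are in base 2. The standard unit vectors are $\mathbf e_c$, and $\|\cdot\|$ is the Euclidean norm. For $\sigma\in\mathbb R^m$, let $\sigma^{(2)}=(\sigma_u\sigma_v)_{u<v}$. The cut polytope in sign coordinates is
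$$C_m=\operatorname{conv}\{\sigma^{(2)}:\sigma\in\{\pm1\}^m\}.$$
It contains $\sigma^{(2)}$ for every $\sigma\in[-1,1]^m$, by independent rounding. In particular, it contains the unit $\ell_1$-ball.

## 2 Literature review

### 2.1 Formulations of M$k$P

A coloring $s\in[k]^V$ defines $x(s)\in\{0,1\}^E$, where $x_{ij}(s)=1$ exactly when $s_i=s_j$. Let $P^k(G)$ be the convex hull of these vectors.

A *formulation* of a polytope $P$ is a system
$$\mathcal A(x,z,u)\succeq0,\qquad z\in\mathbb Z^p,$$
such that $P$ is the convex hull of the $x$-parts of its solutions. Here $\mathcal A$ is an affine map into the real symmetric matrices, and $x,u$ are continuous. The *size* is the order of $\mathcal A$ plus the number of variables. A formulation may depend on $G$ and $k$ arbitrarily, but it must be correct for all edge weights, of either sign.

Linear constraints are diagonal blocks of $\mathcal A$, so the definition covers the models of [10, 12, 25]. Adding equations turns a formulation of $P$ into one of any affine image of a face of $P$. This needs no new integer variable, and the size grows by $O(d)$ if the image lies in $\mathbb R^d$.

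### 2.2 Graph terminology

A graph has treewidth below $h$ exactly when it has a chordal extension whose cliques have at most $h$ vertices. We define
$$\mathrm{del}_h(G)=\min\{|S|:\operatorname{tw}(G-S)<h\}.$$
Every graph $H$ has a set of at most $\operatorname{tw}(H)+1$ vertices whose deletion leaves components with at most $|V(H)|/2$ vertices. We call it a *balanced separator*.

### 2.3 Lower bounds on compact formulations

Hildebrand, Weismantel and Zenklusen [15] bounded the number of integer variables in linear formulations of matching. The closest work to ours is by Cevallos, Weltge and Zenklusen [7]. They proved that linear formulations of the cut polytope of $K_n$ need $\Omega(n/\log n)$ integer variables unless their size is $2^{\Omega(n)}$. Schade, Sinha and Weltge [22] obtained nearly linear bounds for certain stable set and knapsack instances.

For formulations without integer variables, treewidth lower bounds appear in [1, 13]. Kothari and Lin [16] and Pelleriti and Pokutta [19] recently proved exponential lower bounds for semidefinite relaxations of constraint satisfaction problems. We use their result.

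Our bounds differ from [7] in three ways.

1. They apply to each individual graph.
2. They allow semidefinite constraints.
3. They can far exceed the logarithm of the extension complexity. The method of [7] removes the integer variables at exponential cost, so it cannot pass this threshold. For example, dynamic programming over subsets describes $P^k(K_n)$ by a linear program of size $2^{O(n)}$.

On the other hand, the bound of [7] holds for a wider range of sizes.

## 3 Main results

We begin with the upper bound. For the lower bound, we show that a formulation with too few integer variables has a single fiber $z=z^*$ that approximates a cut polytope within a constant factor. No small semidefinite program can do this.

### 3.1 A formulation with few integer variables

The following model combines cutset conditioning [20], the junction tree program [6, 24] and logarithmic encoding [23].

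Let $S$ attain $\mathrm{del}_h(G)$. Take a tree decomposition of $G-S$ with at most $n$ bags, each of at most $h$ vertices. Split $S$ into $\lceil|S|/h\rceil$ groups of at most $h$ vertices. For each group $B$, fix an injection $\mathrm{bin}:[k]^B\to\{0,1\}^{\lceil|B|\log k\rceil}$.

> **Model 1: the deletion formulation**
>
> **Variables:** $x\in\mathbb R^E$, a probability vector $\lambda_B$ on $[k]^B$ for each bag or group $B$, and a binary vector $z_B$ for each group. Write $y_{ic}=\lambda_B(s_i=c)$ for a fixed $B\ni i$.
>
> **Constraints:**
> - Adjacent bags have equal marginals on their intersection.
> - $z_B=\sum_a\lambda_B(a)\,\mathrm{bin}(a)$ for each group $B$.
> - $x_{ij}=\lambda_B(s_i=s_j)$ for each edge $ij$ of $G-S$ and a bag $B$ containing it.
> - $|x_{ij}-y_{jc}|\le1-y_{ic}$ for each edge $ij$ with $i\in S$ and each $c\in[k]$.

**Theorem 1.** *Model 1 is a linear formulation of $P^k(G)$ of size $O(k^hn^2)$, with at most $\mathrm{del}_h(G)\log k+\lceil\mathrm{del}_h(G)/h\rceil$ binary variables.*

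*Proof.* Every coloring gives a solution. Conversely, a binary $z_B$ is a vertex of the cube, so $\lambda_B$ is a point mass for each group. This fixes a coloring of $S$. Gluing the bag distributions along the tree gives a random coloring of $G-S$ with those marginals. The last two constraints then say that $x=\mathbb E\,x(s)$. ∎

### 3.2 Relaxations of the cut polytope

For a Max-3-XOR instance $f$, let $f(\zeta)$ be the fraction of constraints satisfied by $\zeta\in\{\pm1\}^\ell$.

**Lemma 1** ([16, Theorem 2.1]; see also [19, Main Theorem 3]). *Let a spectrahedron contain a point for each $\zeta\in\{\pm1\}^\ell$. Suppose that each instance $f$ has an affine function taking the values $f(\zeta)$ at these points. Suppose also that this function is at most $3/4$ on the spectrahedron whenever $\max f\le2/3$. Then, for large $\ell$, the defining matrix inequality has order at least $2^{\sqrt\ell}$.*

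We need a gap larger than any constant. The use of long codes for quadratic programs comes from [2], and the conditioning step below is in the spirit of [14].

**Proposition 1.** *For every $A\ge1$ there is $\gamma\in(0,1)$ such that the following holds for large $m$. If an affine image $Q$ of a spectrahedron satisfies $C_m\subseteq Q\subseteq A\,C_m$, then its matrix inequality has order at least $2^{m^\gamma}$.*

*Proof.* Let $t=\lceil200A\rceil$. Let $\mathcal F$ consist of the functions $\{\pm1\}^\ell\to\{\pm1\}$ that depend on at most $3t$ variables, and put $M=|\mathcal F|=O(\ell^{3t})$.

For a signed measure $\lambda$ on $\{\pm1\}^\ell$, write $\lambda(F)=\int F\,d\lambda$ and $g(\lambda)=(\lambda(F))_{F\in\mathcal F}$. If $|U|\le3t$, the marginal $\lambda_U$ is a linear function of $g(\lambda)$, and $\|\lambda_U\|_1\le\|g(\lambda)\|_\infty$.

Fix an instance $f$. We use $e$ both for a constraint and for its three variables, and $P_e$ for the indicator that it is satisfied. Define
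$$W_e(\lambda)=\lambda(1)\,\lambda(P_e-\tfrac23)-2\sum_{i\in e}\lambda(\zeta_i=1)\,\lambda(\zeta_i=-1).$$
We claim that, if $\max f\le2/3$ and $\|\lambda_e\|_1\le1$ for all $e$, then
$$\mathbb E_eW_e(\lambda)\le4\,\mathbb E_e\big(\|\lambda_e\|_1-|\lambda(1)|\big).\tag{1}$$

By symmetry, assume $a=\lambda(1)\ge0$. Choose $\zeta^*$ so that $b_i=\lambda(\zeta_i\ne\zeta_i^*)\le a/2$ for all $i$. Let $n_e=(\|\lambda_e\|_1-a)/2$ be the negative mass of $\lambda_e$. The function $P_e(\zeta^*)+\sum_{i\in e}\mathbf 1[\zeta_i\ne\zeta_i^*]-P_e(\zeta)$ takes values in $[0,4]$, so its integral is at least $-4n_e$. Hence
$$W_e(\lambda)\le a^2\big(P_e(\zeta^*)-\tfrac23\big)+4n_e+\sum_{i\in e}b_i(2b_i-a).$$
A term with $b_i\ge0$ is nonpositive. A term with $b_i<0$ equals $|b_i|\,\|\lambda_{\{i\}}\|_1\le n_e$. Averaging over $e$ proves (1).

Now draw independent constraints $e_1,\dots,e_t$, and let $U_j=e_1\cup\dots\cup e_j$. For an assignment $\alpha$ to $U_{j-1}$, let $\lambda^\alpha$ be the restriction of $\lambda$ to the extensions of $\alpha$. Put
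$$W=\frac1t\sum_{j=1}^t\mathbb E\sum_\alpha W_{e_j}(\lambda^\alpha).$$
This is a quadratic form on the subspace of vectors $g=g(\lambda)$. It equals $f(\zeta)-2/3$ at the point mass on $\zeta$. Since $|W_e(\lambda)|\le3\|\lambda_e\|_1^2$, we have $|W(g)|\le3\|g\|_\infty^2$. If $\max f\le2/3$ and $\|g\|_\infty\le1$, then (1) gives
$$W(g)\le\frac4t\sum_{j=1}^t\mathbb E\big(\|\lambda_{U_j}\|_1-\|\lambda_{U_{j-1}}\|_1\big)\le\frac4t.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal F}$ onto this subspace, and define
$$W'(g)=W(\Pi g)-\tfrac8t\|g-\Pi g\|^2.$$
Its diagonal coefficients have absolute value at most 4. When $\max f\le2/3$, we have $W'(g)\le\frac8t\|g\|_\infty^2$, because $\|\Pi g\|_\infty^2\le2\|g\|_\infty^2+2\|g-\Pi g\|^2$.

Replace each $g_F$ by the average of $Mt$ new signs. On the resulting vectors $\sigma\in\{\pm1\}^{M^2t}$, the form becomes $\eta+L(\sigma^{(2)})$, where $L$ is linear and $|\eta|=|\operatorname{tr}W'|/(Mt)\le4/t$.

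Choose $\ell$ maximal with $M^2t\le m$, and project $Q$ onto $M^2t$ indices. Represent $\zeta$ by the vertex in which all signs belonging to $F$ equal $F(\zeta)$. The affine function $2/3+\eta+L$ takes the value $f(\zeta)$ there. If $\max f\le2/3$, then $L\le12/t$ on the cut polytope, so the function is at most $2/3+16A/t\le3/4$ on $Q$. Lemma 1 now applies with $\ell=\Omega(m^{1/(6t)})$. ∎

### 3.3 Two lemmas on barycenters

General integer variables may take a different value at every solution, so we cannot fix them by the pigeonhole principle. We fix their mean instead. The first lemma is a form of the integer centerpoint theorem [5], and its parity argument goes back to Doignon [11].

**Lemma 2.** *For every finite nonempty set $\Omega$ and map $z:\Omega\to\mathbb Z^p$, there is a distribution $\nu$ on $\Omega$ with $\mathbb E_\nu z\in\mathbb Z^p$ and entropy at least $\log|\Omega|-p$.*

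*Proof.* Consider weights $a(s,v)\ge0$, for $s\in\Omega$ and $v\in\mathbb Z^p\cap\operatorname{conv}z(\Omega)$, such that
$$\sum_va(s,v)=1\ \text{ for all }s,\qquad\sum_sa(s,v)(z(s)-v)=0\ \text{ for all }v.$$
These form a compact set containing $a(s,v)=\mathbf 1[v=z(s)]$. Choose weights minimizing $\sum a(s,v)\|v\|^2$.

Suppose two distinct points of positive mass agree modulo 2. Moving equal masses from both to their midpoint, proportionally in $s$, preserves the constraints and lowers the objective. So at most $2^p$ points have positive mass, and some $v$ has mass at least $2^{-p}|\Omega|$. Normalizing $a(\cdot,v)$ gives a distribution with mean $v$ and all probabilities at most $2^p/|\Omega|$. ∎

The second lemma restores the mean after a sparse perturbation. For $y\in[-1,1]^V$, let $\pi_y$ be the product distribution on $\{\pm1\}^V$ with mean $y$. We use the Bonami–Beckner inequality [18]: under $\pi_0$,
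$$\sum_\alpha\varrho^{|\alpha|}\widehat F(\alpha)^2\le\|F\|_{1+\varrho}^2\qquad(0\le\varrho\le1).$$

**Lemma 3.** *Let $V=V_1\sqcup\dots\sqcup V_J$, $m\ge1$ and $0<\theta\le1/m$. Choose $j\in[J]$ uniformly. Let $y$ vanish outside $V_j$ and have independent entries on $V_j$, equal to $1,-1,0$ with probabilities $\theta/2,\theta/2,1-\theta$.*

*Let $\varphi:\{\pm1\}^V\to\mathbb R^p$ be even, with $\int\varphi\,d\pi_0=0$. Then there are a set $\Gamma$ and functions $w_y\ge0$ such that*
$$\pi_0(\Gamma)\le pe^{-m},\qquad\mathbb E\|w_y\|_\infty^2\le30\,p\,\theta^2m^2/J,$$
*and $\varphi$ has integral zero against the nonnegative measure*
$$\pi'_y=\pi_y|_{\Gamma^c}+\pi_0|_\Gamma+w_y\pi_0.$$

*Proof.* Let $\mathcal L\subseteq L^1(\pi_0)$ be the span of the coordinates of $\varphi$. By Auerbach's lemma, it has a basis $(f_l)$ of unit vectors whose coordinate functionals have norm one. Thus $|f|\le\sum_l|f_l|$ whenever $f\in\mathcal L$ and $\|f\|_1\le1$. Put $\Gamma=\{\sum_l|f_l|>e^m\}$. Then $\Gamma=-\Gamma$, and Markov's inequality bounds its measure. Define
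$$\Phi_y(f)=\int_{\Gamma^c}f\,d\pi_y-\int_{\Gamma^c}f\,d\pi_0.$$

Let $\|f\|_1\le1$ and $F=f\mathbf 1_{\Gamma^c}$. Since $|F|\le e^m$, we have $\|F\|_{1+1/m}\le e$. Since $F$ is even, $\Phi_y(f)=\sum_{|\alpha|\ge2}\widehat F(\alpha)y^\alpha$. These monomials are orthogonal under the law of $y$, and $\mathbb E(y^\alpha)^2\le\theta^{|\alpha|}/J$. Therefore
$$\mathbb E\,\Phi_y(f)^2\le\frac{\theta^2m^2}J\sum_\alpha m^{-|\alpha|}\widehat F(\alpha)^2\le\frac{e^2\theta^2m^2}J.$$

Choose a basis $(f'_l)$ of $\mathcal L$ that is orthogonal for the form $\mathbb E\,\Phi_y(f)\Phi_y(f')$, with squared lengths 0 or 1. Every $\Phi_y$ of positive probability vanishes on the elements of length 0. Cauchy–Schwarz bounds the norm of $\Phi_y$ as a functional on $\mathcal L$:
$$\|\Phi_y\|_*^2\le\frac{e^2\theta^2m^2}J\sum_l\Phi_y(f'_l)^2.$$
The last sum has expectation at most $p$.

By Hahn–Banach, there is $w'_y$ with $|w'_y|\le\|\Phi_y\|_*$ and $\int w'_yf\,d\pi_0=-\Phi_y(f)$ for all $f\in\mathcal L$. Put $w_y=w'_y+\|\Phi_y\|_*$. Every $f\in\mathcal L$ has mean zero, so $\int f\,d\pi'_y=\Phi_y(f)-\Phi_y(f)=0$. Finally, $0\le w_y\le2\|\Phi_y\|_*$ and $4e^2<30$. ∎

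### 3.4 Disjoint cliques and chordal graphs

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $h_0$ such that the following holds for all $h\ge h_0$, $k\ge2$ and $J\ge1$. Every formulation of the product $P=P^k(K_h)^J$ of size at most $2^{h^c}$ has at least*
$$(1-\varepsilon)\,Jh\,\log\min\{k,\sqrt h\}$$
*integer variables.*

*Proof.* Suppose that the number $p$ of integer variables is smaller. Let $V_1,\dots,V_J$ be the cliques, and identify their union with $[N]$, where $N=Jh$. Throughout, $h$ is large in terms of $\varepsilon$ only. Let $K$ be the projection of the continuous relaxation onto $(x,z)$.

We keep $P$ fixed, but use only $\min\{k,\lfloor h^{1/2-\varepsilon/8}\rfloor\}$ colors, and call this number $k$ from now on. Then $p\le(1-2\varepsilon/3)N\log k$. Set
$$m=\lfloor h^{\varepsilon/100}\rfloor,\quad b=m^6k,\quad\beta=b/h,\quad\theta=m\beta,\quad\Lambda=b^2/k,\quad\delta=(\varepsilon/6)^2.$$
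We will take $c<\varepsilon/100$. The size is at least $N$, so $N\le2^{m/2}$. Using $k^2\le h/m^{25}$ and $\log k\le m$, we obtain
$$b=\Lambda m^{-6},\qquad\theta\le1/m,\qquad p\,\theta^2m^2/J\le m^{-8},\qquad pe^{-m}\le h^{-5}.\tag{2}$$

**Step 1: choosing a fiber.** Let $\Omega$ consist of the colorings whose class sizes in each clique differ by at most one. The balanced multinomial coefficient is the largest, so $|\Omega|\ge(k^h/(h+1)^k)^J$. Each $x(s)$ is a vertex of $P$, so there is $z(s)\in\mathbb Z^p$ with $(x(s),z(s))\in K$. Lemma 2 gives a distribution $\nu$ on $\Omega$ with
$$z^*=\mathbb E_\nu z\in\mathbb Z^p,\qquad H(\nu)\ge\tfrac\varepsilon2N\log k.$$

Let $q_i\in\mathbb R^k$ be the conditional law of $s_i$ given $s_1,\dots,s_{i-1}$. For any distribution $q$ on $[k]$, the number $\eta=1-\max_cq(c)$ is at most $1-\|q\|^2$. Fano's inequality gives $H(q)\le2\sqrt\eta+\eta\log k\le3\sqrt\eta\,\log k$. The chain rule and Jensen's inequality then yield
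$$\frac1N\sum_i\mathbb E_\nu(1-\|q_i\|^2)\ge\delta.\tag{3}$$

**Step 2: perturbing the distribution.** Let $M_i=\operatorname{diag}(q_i)-q_iq_i^T$. For $y\in[-1,1]^N$, generate a coloring as follows. Draw $\xi\in\{\pm1\}^k$ uniformly. Then draw $s_1,\dots,s_N$ in order, with $s_i$ having law
$$q_i+y_id_i,\qquad d_i=\tfrac12M_i\xi.$$
This is a probability vector, because $\sum_cd_i(c)=0$ and $|d_i(c)|\le q_i(c)$. The coloring stays in the support of $\nu$.

Write $\mathbb E_y$ for expectation in this process, and put $\bar x(y)=\mathbb E_yx(s)$ and $\bar z(y)=\mathbb E_yz(s)$. Then $(\bar x(y),\bar z(y))\in K$ and $\bar z(0)=z^*$. Both maps are multilinear in $y$. They are even, since $\xi$ and $-\xi$ have the same law.

**Step 3: mapping to a cut polytope.** Choose $j\in[J]$ uniformly. Independently give each $i\in V_j$ a label $(u,\pm1)$ with $u\in[m]$, each label having probability $\beta/2$. With the remaining probability, $i$ has no label. Let $a_u(i)$ be the sign of the label if its index is $u$, and 0 otherwise. For a coloring with any number of colors, define
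$$g_u=\sum_{i\in V_j}a_u(i)\mathbf e_{s_i},\qquad\bar g=\beta\sum_{i\in V_j}\mathbf e_{s_i},\qquad t_u=\sum_{i\in V_j}(|a_u(i)|-\beta)\mathbf e_{s_i},$$
and
$$X_{uv}=\langle g_u,g_v\rangle\quad(u<v),\qquad\tau=2\|\bar g\|^2+2\sum_u\|t_u\|^2.$$
Since $\langle\mathbf e_{s_i},\mathbf e_{s_{i'}}\rangle=x_{ii'}(s)$ for $i\ne i'$, both $X$ and $\tau$ are affine functions of $x$.

For each color $c$, we have $|g_u(c)|\le\bar g(c)+t_u(c)$. Hence $\max_ug_u(c)^2\le2\bar g(c)^2+2\sum_ut_u(c)^2$. Summing over the colors and taking convex combinations gives
$$\tau(x)\ge0\quad\text{and}\quad X(x)\in\tau(x)\,C_m\qquad\text{for all }x\in P.\tag{4}$$
For $s\in\Omega$, balance gives $\|\bar g\|^2\le2\Lambda$.

**Step 4: planting a cut.** Choose $\sigma\in\{\pm1\}^m$ uniformly and put $y=\sum_u\sigma_ua_u$. This vector has the law in Lemma 3. Define
$$D=\beta\sum_{i\in V_j}d_i,\qquad r_u=g_u-\sigma_uD,$$
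$$\rho=\mathbb E_y\|D\|^2,\qquad R=\mathbb E_y\sum_u\big(\|r_u\|^2+\|t_u\|^2\big).$$
The numbers $\rho$ and $R$ depend on $j$, the labels and $\sigma$. Cauchy–Schwarz and the bound $\|D\|\le\|\bar g\|+\|t_1\|+\|r_1\|$ give
$$\|X(\bar x(y))-\rho\,\sigma^{(2)}\|_\infty\le2\sqrt{\rho R}+R,\qquad\tau(\bar x(y))\le4\Lambda+2R,\qquad\rho\le6\Lambda+3R.\tag{5}$$

To bound $R$, fix $j,\sigma,\xi$ and reveal each vertex's label just before its color. For $i\in V_j$, conditionally on all earlier labels and colors,
$$\mathbb E[a_u(i)\mathbf e_{s_i}]=\beta\sigma_ud_i,\qquad\mathbb E[|a_u(i)|\mathbf e_{s_i}]=\beta q_i,\qquad\mathbb E[\mathbf e_{s_i}]=q_i.$$
So $r_u$ and $t_u$ are sums of $h$ martingale differences, each with second moment at most $\beta$. Thus $\mathbb ER\le2mb=2\Lambda m^{-5}$.

The third identity also shows that, after averaging over the labels, $s$ has law $\nu$ and is independent of $(j,\xi)$. Put $M=\sum_{i\in V_j}M_i$, so that $D=\frac\beta2M\xi$. By (3), $\mathbb E\operatorname{tr}M\ge\delta h$. Hence
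$$\mathbb E\rho=\frac{\beta^2}4\,\mathbb E\|M\|_F^2\ge\frac{\beta^2}{4k}\,\mathbb E(\operatorname{tr}M)^2\ge\frac{\delta^2\Lambda}4.$$
By (5), $\min\{\rho,6\Lambda\}\ge\rho-3R$. It follows that
$$\Pr[\rho\ge\delta^2\Lambda/8]\ge\delta^2/48-o(1).\tag{6}$$

**Step 5: returning to the fiber.** Apply Lemma 3 to $\varphi=\bar z-z^*$. For a fixed $s\in\Omega$, independence of the labels gives $\mathbb E\|t_u\|^2\le b$. Therefore $\mathbb E\,\tau(\bar x(0))\le5\Lambda$. Also, $\mathbb E\,\pi_y(\Gamma)=\pi_0(\Gamma)$. By (2) and Markov's inequality, with probability $1-o(1)$,
$$R\le\Lambda m^{-4},\quad\|w_y\|_\infty\le m^{-3},\quad\tau(\bar x(0))\le m\Lambda,\quad\pi_y(\Gamma)+\pi_0(\Gamma)\le h^{-4}.\tag{7}$$
Call an outcome *good* if (7) and the event in (6) hold. This has probability at least $\delta^2/50$.

For a good outcome, $\pi'_y$ has mass $1+O(m^{-3})$. Let $x^*$ be the mean of $\bar x$ under its normalization. By Lemma 3 and convexity, $(x^*,z^*)\in K$.

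Multilinearity gives $\bar x(y)=\int\bar x\,d\pi_y$. On $P$ we have $|X_{uv}|\le\tau\le h^3$. So replacing $\pi_y$ by $\pi'_y$ changes the integral of $\tau(\bar x)$, or of any $X_{uv}(\bar x)$, by at most
$$h^3\cdot h^{-4}+m^{-3}\tau(\bar x(0))\le2\Lambda m^{-2}.$$
Normalization adds an error of $O(\Lambda m^{-3})$. Together with (5) and (7), this yields
$$\tau(x^*)\le6\Lambda,\qquad\|X(x^*)-\rho\,\sigma^{(2)}\|_\infty\le9\Lambda m^{-2}.\tag{8}$$

**Step 6: the contradiction.** Fix $j$ and the labels so that at least a fraction $\delta^2/50$ of the vectors $\sigma$ are good. Define
$$Q=\{X(x)/\Lambda+v:\ (x,z^*)\in K,\ \tau(x)\le6\Lambda,\ \|v\|_\infty\le9m^{-2}\}.$$
This set has a semidefinite description of order at most $2^{h^c}+m^2$. Because $z^*$ is integral, every $x$ used here lies in $P$. Since $\|v\|_1\le9/2$, (4) implies $Q\subseteq11\,C_m$. By (8), $Q$ contains $(\rho/\Lambda)\sigma^{(2)}$ for every good $\sigma$.

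There are more than $\sum_{i<m/3}\binom mi$ good vectors. By the Sauer–Shelah lemma, they realize all sign patterns on some set $I$ of at least $m/3$ indices. Let $Q_I$ be the corresponding projection of $Q$. For each $\sigma\in\{\pm1\}^I$, it contains $\rho_\sigma\sigma^{(2)}$ for some $\rho_\sigma\ge\delta^2/8$. Averaging these points with weights proportional to $1/\rho_\sigma$ gives the origin. Hence
$$\tfrac{\delta^2}8\,C_{|I|}\subseteq Q_I\subseteq11\,C_{|I|}.$$
Proposition 1, with $A=88/\delta^2$, gives $2^{h^c}+m^2\ge2^{(m/3)^\gamma}$. This is false for $c=\gamma\varepsilon/200$ and large $h$. ∎

**Corollary 1.** *Let $\varepsilon,c,h_0$ be as in Theorem 2, and let $h\ge h_0$ and $k\ge2$. If $G$ is chordal, every formulation of $P^k(G)$ of size at most $2^{h^c}$ has at least*
$$(1-\varepsilon)\,\mathrm{del}_h(G)\,\log\min\{k,\sqrt h\}$$
*integer variables.*

*Proof.* Take a maximal family of disjoint cliques with $h$ vertices each, say $J$ of them. Deleting them leaves a chordal graph with no such clique, so $\mathrm{del}_h(G)\le Jh$. The polytope $P^k(G)$ projects onto $P^k(K_h)^J$, and Theorem 2 applies. ∎

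### 3.5 Arbitrary graphs

A general graph need not contain large cliques, so we simulate them by planar minors. If $H$ is a minor of $G$, then $P^k(H)$ is a projection of a face of $P^k(G)$: require $x_e=1$ on all edges inside branch sets.

**Lemma 4.** *For every $g\ge2$ there is a planar graph $H_g$ with $g^{O(1)}$ vertices such that, for all $k\ge3$, a face of $P^k(H_g)$ projects onto $P^2(K_g)$.*

*Proof.* We first express $P^2(K_g)$ through the stable sets of a planar graph. This step is standard; compare [3].

The conditions $x_{ij}=\mathbf 1[s_i=s_j]$, for $s\in\{0,1\}^g$, form a 3-CNF formula. Lichtenstein's crossover gadget [17] turns it into one of polynomial size with a planar variable–clause graph. The satisfying assignments of the new formula project onto those of the old one.

Replace a variable with $d$ occurrences by a cycle of length $4d$, labeled alternately true and false. Replace a clause by a clique on its literals. Following the embedding, join each literal to a cycle vertex whose label falsifies it. Call the resulting planar graph $H$. The stable sets containing half of every cycle and one vertex of every clause define a face of its stable set polytope. This face projects onto $P^2(K_g)$.

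It remains to obtain the stable set polytope of $H$ from a partition polytope. Replace each vertex $v$ of degree $d$ by a wheel with hub $v$ and a rim of $4d$ vertices, alternately black and white. Assign two successive black vertices to each incident edge, in the order of the embedding.

For every edge $e=vv'$, connect the two assigned pairs by two noncrossing edges. Contract one of them to a vertex $c_e$. Denote the other by $a_{e,v}a_{e,v'}$. The resulting graph $H_g$ is planar.

Require $x=0$ on all rim edges and on all edges $a_{e,v}a_{e,v'}$. On this face, at most half of the spokes of each wheel have $x=1$. Requiring equality defines a smaller face. In any partition on that face, the rim vertices in the class of a hub are exactly the black ones or exactly the white ones.

Let $I$ be the set of hubs of the first kind. If both ends of $e=vv'$ were in $I$, then $a_{e,v},v,c_e,v',a_{e,v'}$ would lie in one class, which is forbidden. Hence $I$ is stable.

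Conversely, every stable set $I$ is obtained with three colors:

- Give color 1 to the hubs in $I$ and to all vertices $c_e$.
- Give color 2 to the other hubs and to all white vertices.
- Give colors 1 and 3 to the ends of $a_{e,v}a_{e,v'}$, with color 1 at the end whose hub is in $I$, if there is one.

Projecting onto one black spoke per wheel therefore gives the stable set polytope of $H$. ∎

**Lemma 5** ([8] for (a); [9, 21] for (b)). *There is an absolute constant $C$ with the following properties.*

*(a) A graph of treewidth $w\ge2$ contains $J$ vertex-disjoint subgraphs of treewidth at least $r$ whenever $Jr^2\le w/(C\log^Cw)$.*

*(b) Every planar graph with $v\ge2$ vertices is a minor of every graph of treewidth at least $v^C$.*

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $h_0$ such that the following holds for every graph $G$, every $k\ge3$ and every $h\ge h_0$. Each formulation of $P^k(G)$ of size at most $2^{h^c}$ has at least $\mathrm{del}_h(G)/h^\varepsilon$ integer variables.*

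*Proof.* Assume $\mathrm{del}_h(G)>0$ and discard isolated vertices. The size is at least $|E|\ge n/2$, so $\log n\le h^c+1$.

Proceed in rounds. In each round, delete a balanced separator from every component of treewidth at least $h$. After at most $\log n$ rounds, no such component remains. Thus some round processes disjoint subgraphs $G_i$, of treewidths $w_i\ge h$, with
$$\sum_i(w_i+1)\ge\mathrm{del}_h(G)/\log n.$$

Let $r=\lceil h^{\varepsilon/3}\rceil$. By Lemma 5(a), $G_i$ contains at least
$$\max\Big\{1,\Big\lfloor\frac{w_i}{Cr^2\log^Cn}\Big\rfloor\Big\}\ge\frac{w_i+1}{4Cr^2\log^Cn}$$
disjoint subgraphs of treewidth at least $r$. If $c$ is small enough and $h$ is large, their total number $J$ is at least $\mathrm{del}_h(G)/h^\varepsilon$.

By Lemma 5(b), each of these subgraphs has $H_g$ as a minor, for a common $g=r^{\Theta(1)}$. By Lemma 4, a face of $P^k(G)$ then projects onto $P^2(K_g)^J$.

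We obtain a formulation of this product with the same integer variables and size $2^{h^c}+O(Jg^2)$. Since $J\le n$, this is within the range of Theorem 2 for clique size $g$ and error $1/2$, provided $c$ is small enough. Hence there are at least $Jg/2\ge J$ integer variables. ∎

The assumption $k\ge3$ is necessary, since cut polytopes of planar graphs have polynomial-size linear descriptions without integer variables [4].

**Corollary 2.** *Consider any family of pairs $(G,k)$ with $3\le k\le n$, and any function $p\ge0$ on it. The following are equivalent.*

1. *The polytopes $P^k(G)$ have formulations of size $2^{\operatorname{polylog}n}$ with at most $p\cdot\operatorname{polylog}n$ integer variables.*
2. *They have such formulations with only linear constraints and binary integer variables.*
3. *Deleting at most $p\cdot\operatorname{polylog}n$ vertices reduces the treewidth of $G$ to $\operatorname{polylog}n$.*

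*Proof.* Theorem 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. For $1\Rightarrow3$, apply Theorem 3 with $h$ a sufficiently large power of $\log n$. ∎

## 4 Consequences for standard instances

We consider formulations of polynomial size. The last two families are among those tested in [25].

**Complete graphs.** Theorem 2 with $J=1$ gives the lower bound $(1-o(1))\,n\log\min\{k,\sqrt n\}$. Theorem 1 with constant $h$ gives the upper bound $(1+\varepsilon)\,n\log k$ for large $n$. The optimal number is therefore $\Theta(n\log k)$ for all $2\le k\le n$, and $\Theta(n\log n)$ for clique partitioning. For $k=2$, this closes the logarithmic gap of [7] at polynomial size.

**Band graphs.** Fix $k$, and join $i,j\in[n]$ when $0<|i-j|\le\alpha$. If $\alpha=O(\log n)$, Model 1 needs no integer variable. If $\alpha$ exceeds a sufficiently large power of $\log n$, depending on $\varepsilon$, then Theorem 2 forces $(1-\varepsilon)\,n\log k$ integer variables. Thus a polylogarithmic bandwidth already requires almost as many as the complete graph.

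**Toroidal grids.** Fix $k\ge3$ and consider the $\sqrt n\times\sqrt n$ grid. Deleting one row in every $\lceil\log n\rceil$ shows that $O(n/\log n)$ integer variables suffice. The grid contains $\lfloor\sqrt n/h\rfloor^2$ disjoint subgrids of treewidth $h$, so Theorem 3 shows that $n/\operatorname{polylog}n$ are necessary.

## 5 Conclusion

For $k\ge3$, the number of integer variables needed in a small formulation of M$k$P is governed by the vertex-deletion distance to small treewidth. Up to the stated losses, neither semidefinite constraints nor general integer variables improve on encoding the colors of a deletion set in binary.

Three gaps remain. First, the lower bounds hold up to size $2^{h^c}$, whereas Model 1 has size $O(k^hn^2)$. Second, we do not know whether the factor $h^\varepsilon$ in Theorem 3 can be replaced by a constant. Third, for $K_n$ with $k>\sqrt n$, the leading constant is determined only within a factor of two.
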